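# Online Learning with Two Losses Barely Beats a Fixed Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who combines $K$ experts and is judged by two losses, such as a recruiter's error rate and the applicants' false negative rate. Blum and Shao (2020) showed that no learner can match both the best expert on the primary loss and the worst expert on the secondary loss. We ask which pairs of benchmarks *can* be matched. A benchmark may be any monotone, unit-free summary of the experts' total losses, such as the median or a trimmed mean.

We show that sublinear regret to two benchmarks is possible only when a fixed mixture of the experts already has zero regret. Quantitatively, an adaptive learner improves on the worst-case regret of the best fixed mixture by a factor of at most $O((\log\log K)^{3/2})$, and this order is attained. When each benchmark is the loss of the expert of a given rank, the factor is constant. In particular, matching the *second-worst* expert on the primary loss and the worst on the secondary loss has minimax regret $\Theta(T/K)$. For these rank benchmarks we also find the optimal success probability of a randomized learner. It is achieved by following one uniformly random expert throughout.

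## 1 Introduction

In prediction with expert advice, a learner with a single loss can match the best of $K$ experts up to $O(\sqrt{T\log K})$ over $T$ rounds. Weaker benchmarks, such as the median expert, are then matched automatically. A second loss changes this. Blum and Shao (2020) consider a recruiter who counts all hiring errors (the primary loss) and applicants who count only wrongful rejections (the secondary loss). They prove that the recruiter cannot match the best expert while also guaranteeing the applicants the performance of the worst expert. They then recover positive results by restricting how the secondary losses vary over time.

The recruiter might instead ask for less. It could aim for the median expert, or only for the second-worst, and keep its promise to the applicants on every sequence. This leads to our question:

> *Which pairs of benchmarks, one for each loss, can be met simultaneously with no assumption on the losses?*

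Some pairs need no learning. For instance, the uniform mixture matches the average expert on both losses. The real issue is therefore how much is gained by looking at the data. We divide it into two questions:

1. By how much can an adaptive learner improve on the worst-case regret of the best fixed mixture?
2. When two rank benchmarks cannot be met with certainty, with what probability can a randomized learner meet them?

### 1.1 Contributions

**Impossibility results for ranks.** Suppose the benchmarks are the $k_1$-th best primary loss and the $k_2$-th best secondary loss. We show that the minimax regret is $\Theta(T(K-\min(k_1,k_2))/K)$, so (worst, worst) is the only achievable pair (Theorem 1). Goals that combine comparisons with experts by "and" and "or" do no better. Such a goal is achievable only if it follows from matching one expert on both losses, or from matching all experts on one loss (Theorem 2).

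**Results for general benchmarks.** Let $\beta T$ be the worst-case regret of the best fixed mixture. For every pair of benchmarks, every learner has worst-case regret $\Omega(\beta T/(\log\log K)^{3/2})$ (Theorem 3). We construct benchmarks for which this is tight (Theorem 4). The lower bounds in Theorems 1–3 all hold within the hiring example.

**Results for randomized learners.** The optimal probability of meeting ranks $k_1$ and $k_2$ with sublinear regret is exactly $\max(k_1+k_2-K,0)/K$ (Theorem 5).

### 1.2 Related work

The closest result is Theorem 1 of Blum and Shao (2020), which treats the pair (best, worst) using two experts. Duplicating those experts extends it to primary ranks up to $K/2$. Our Theorem 1 covers every pair of ranks, with the right order of regret.

Related obstructions appear under sample path constraints (Mannor et al., 2009) and in adversarial bandits with knapsacks (Immorlica et al., 2022). Mannor et al. (2014) study targets for vector payoffs that are defined in hindsight. They show that the best target is unachievable in general and construct achievable relaxations, including fixed mixtures in two examples. Braverman et al. (2025, 2026) obtain positive results, with tight rates in the later paper, when the experts' spending stays close to a schedule. We leave the sequence unrestricted and vary the benchmarks.

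For a single loss, regret to the average and to quantiles is studied by Even-Dar et al. (2008) and Chaudhuri et al. (2009). Chernov and Vovk (2009) handle several losses that are proper and mixable. Theorems 2 and 5 are analogous to the dictatorship theorems of Arrow (1951) and Gibbard (1977), but do not use them.

Several of our tools are borrowed. Braverman et al. (2025) prove a lower bound by letting a reward-to-cost ratio follow an unbiased random walk. We combine this device with replication of payoffs on a binary tree (Cox et al., 1979). Our upper bound uses minimax duality as in Abernethy et al. (2009), and the function $\sum_i m_i\ln|m_i|$ of Ribe (1979). Random halving in one direction and entropy in the other also govern the distance from an approximately convex set to its convex hull; see Dilworth et al. (1999) and the references there.

## 2 Model

There are $K\ge2$ experts. In round $t=1,\dots,T$ the learner chooses $p_t\in\Delta_K$ and then observes $\ell^{(1)}_t,\ell^{(2)}_t\in[0,1]^K$. For $j\in\{1,2\}$, let $L^{(j)}=\sum_t\ell^{(j)}_t\in\mathbb R^K$ and $L^{(j)}_{\mathcal A}=\sum_tp_t^\top\ell_t^{(j)}$. Outside Section 5, $p_t$ is a deterministic function of the past. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise.

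### 2.1 Regret notions

A *benchmark* is a function $\phi:\mathbb R^K\to\mathbb R$ that is nondecreasing in each coordinate and satisfies
$$\phi(\lambda x+c\mathbf 1)=\lambda\phi(x)+c\qquad\text{for all }\lambda\ge0,\ c\in\mathbb R .$$
The second condition says that the unit and origin of the loss do not matter. The two conditions imply $\min_hx_h\le\phi(x)\le\max_hx_h$. The *rank-$k$ benchmark* is the $k$-th smallest coordinate.

Given benchmarks $\phi_1,\phi_2$, define
$$\mathrm{Reg}^{(j)}=L^{(j)}_{\mathcal A}-\phi_j(L^{(j)}),\qquad V_T=\inf_{\mathcal A}\ \sup_{\text{losses}}\ \max\big(\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)}\big).$$
A *fixed mixture* plays the same $p$ in every round. The best one has worst-case regret $\beta T$, where
$$\beta=\min_{p\in\Delta_K}\ \max_{j\in\{1,2\}}\ \max_{x\in[0,1]^K}\big(p^\top x-\phi_j(x)\big)\in[0,1].$$
Thus $0\le V_T\le\beta T$.

### 2.2 The hiring example

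Suppose an applicant is unqualified with probability $a$ and expert $h$ rejects with probability $b_h$. As in Blum and Shao (2020), the primary loss is the error probability $a(1-b_h)+(1-a)b_h$. The secondary loss is the false negative probability $(1-a)b_h$.

Given a *price* $\theta\in[0,1]$ and an *increment* $\delta\in[-\frac14,\frac14]^K$, take $a=1/(1+\theta)$ and $b_h=\frac12-(1+\theta)\delta_h$. The losses become
$$\ell^{(1)}=\tfrac12\mathbf 1+(1-\theta)\delta,\qquad \ell^{(2)}=\tfrac{\theta}{2(1+\theta)}\mathbf 1-\theta\delta .\tag{1}$$
Dropping the multiples of $\mathbf 1$ does not affect regret, and we call what remains the *net* losses. The learner's net loss in such a round is $((1-\theta)z,-\theta z)$, where $z=p_t^\top\delta$.

## 3 Impossibility results for ranks

Whatever the learner does in a round of the form (1), its two net losses average to zero under the weights $(\theta,1-\theta)$. If the price then moves by a fair coin, it gains nothing in expectation either. Meanwhile, the adversary can use the same coins to steer the experts to totals that are bad for the benchmarks.

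A *price tree* is a finite binary tree in which each node $v$ has a price $\theta_v\in[\frac14,\frac34]$, a *value* $W_v\in\mathbb R^K$ and a *position* $Y_v\in\mathbb R^K$, subject to two rules.

- An internal node $v$ has a *step* $\kappa_v>0$. Its two children have prices and values $(\theta_v+\kappa_v,\ W_v+\kappa_vY_v)$ and $(\theta_v-\kappa_v,\ W_v-\kappa_vY_v)$.
- A leaf $v$ has a *type* $j(v)\in\{1,2\}$. Its position is $W_v/\theta_v$ for type 1 and $-W_v/(1-\theta_v)$ for type 2.

Each internal value is the average of the children's values. We always give the root price $\frac12$, so the steps, leaf values and types determine all the labels. The *length* of the tree is the maximum of $\sum_v\|Y_v\|$ over root-to-leaf paths.

**Lemma 1.** *Suppose a price tree has length at most $\Gamma$ and at most $d$ nodes on each path. Suppose also that $W_{\rm root}\ge\mu\mathbf 1$ with $\mu>0$, and that $\phi_{j(v)}(W_v)\le0$ at every leaf. Then $V_T\ge\mu T/(16\Gamma)$ for all $T\ge2d$.*

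*Proof.* Let $\sigma=T/(16\Gamma)$. The adversary descends the tree by fair coin flips and plays one phase at each node $v$. Let $Y'$ be the parent's position, with $Y'=0$ at the root. The phase consists of $\lceil4\sigma\|Y_v-Y'\|\rceil$ rounds of the form (1), with price $\theta_v$ and equal increments summing to $\sigma(Y_v-Y')$. The phases take at most $8\sigma\Gamma+d\le T$ rounds. The remaining rounds have increment zero.

Let $X^{(j)}\in\mathbb R^K$ and $Z^{(j)}\in\mathbb R$ be the net totals of the experts and the learner, divided by $\sigma$. After the phase at $v$,
$$X^{(1)}=W_v-W_{\rm root}+(1-\theta_v)Y_v,\qquad X^{(2)}=W_v-W_{\rm root}-\theta_vY_v .\tag{2}$$
This holds at the root. The right-hand sides do not change when $(\theta_v,W_v)$ is replaced by the price and value of either child. The child's phase then replaces $Y_v$ by the child's position, so (2) follows by induction.

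At a leaf of type 1, (2) gives $X^{(1)}=W_v/\theta_v-W_{\rm root}$ and $X^{(2)}=-W_{\rm root}$. At a leaf of type 2, it gives $X^{(1)}=-W_{\rm root}$ and $X^{(2)}=W_v/(1-\theta_v)-W_{\rm root}$. In both cases $\phi_j(X^{(j)})\le-\mu$ for $j=1,2$.

Now consider $\theta Z^{(1)}+(1-\theta)Z^{(2)}$, where $\theta$ is the current price. It starts at zero and is constant during each phase. A coin flip changes it by $\pm\kappa_v(Z^{(1)}-Z^{(2)})$, so its final expectation is zero. On some path it therefore ends nonnegative. On that path $\max_jZ^{(j)}\ge0$, and one of the regrets is at least $\sigma\mu$. ∎

**Theorem 1.** *Let $\phi_j$ be the rank-$k_j$ benchmark and let $r=K-\min(k_1,k_2)$. For $T\ge2\log_2K+4$,*
$$\frac{rT}{1000K}\le V_T\le\frac{rT}{K}.$$

*Proof.* The mean of $x\in[0,1]^K$ exceeds its $k$-th smallest coordinate by at most $(K-k)/K$. Hence the uniform mixture gives the upper bound.

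For the lower bound, assume $r\ge1$ and choose $j$ with $k_j=K-r$. Let $2^D$ be the least power of two that is at least $K/r$. Partition the experts into $2^D$ groups of size at most $r$, allowing empty groups. Take a complete binary tree whose leaf values are the indicator vectors of the groups, all of type $j$. Then $\phi_j(W_v)=0$ at each leaf, and $W_{\rm root}=\mu\mathbf 1$ with $\mu=2^{-D}>r/(2K)$.

Give a node of height $s\ge1$ the step $2^{-s/2}/10$. Since $\sum_{s\ge1}2^{-s/2}<2.5$, all prices lie in $[\frac14,\frac34]$. The values of its children have disjoint supports and entries at most $2^{1-s}$, so its position has norm at most $10\cdot2^{-s/2}$. Along a path, the internal positions contribute at most $25$ and the leaf at most $4$. Lemma 1 with $\Gamma=30$ and $d=D+1$ gives $V_T\ge rT/(960K)$. ∎

The construction is a knockout tournament run in reverse. At each level, the half of the field that did worse goes on to play for higher stakes. In the end one group carries the entire burden, and all other experts are tied.

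A rank goal is a particular Boolean combination of comparisons with experts. More generally, an *ordinal goal* is a family $\mathcal G$ of subsets of $[K]\times\{1,2\}$ that is closed under taking supersets. The learner *meets $\mathcal G$ with slack $\xi$* if
$$\{(h,j):L^{(j)}_{\mathcal A}\le L^{(j)}_h+\xi\}\in\mathcal G .$$

**Theorem 2.** *An ordinal goal can be met on all sequences with slack $o(T)$ if and only if it contains $\{h\}\times\{1,2\}$ for some $h$, or $[K]\times\{j\}$ for some $j$. Every other goal requires slack at least $T/(2000K)$ when $T\ge500K$.*

*Proof.* Following expert $h$ meets a goal of the first kind. Exponential weights on loss $j$ meets a goal of the second kind (Cesa-Bianchi and Lugosi, 2006).

For the converse, we force the learner to be worse, by at least $T/(2000K)$, either than all experts on one loss or than $K-1$ experts on both losses. With any smaller slack, the satisfied comparisons then lie inside one of the sets in the statement, which proves the claim.

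Use the tree of Theorem 1 with $r=1$ and leaves of type 1, so that $\sigma=T/480$ and $\mu>1/(2K)$. Follow the path supplied by Lemma 1, and let $\theta$ and $W$ be the price and value of its leaf. Add $\mu$ to all normalized totals. Then
$$X^{(1)}=W/\theta,\qquad X^{(2)}=0,\qquad\theta Z^{(1)}+(1-\theta)Z^{(2)}\ge\mu ,\tag{3}$$
and $W$ has at most one nonzero coordinate.

Append one more phase at price $\theta$, moving the position from $W/\theta$ to $-W/(1-\theta)$. The total movement of the position is at most $2\cdot25+4+6=60$, so all phases fit in $T/2+D+2\le T$ rounds. Throughout the new phase, the inequality in (3) holds and $K-1$ experts remain at $(0,0)$. At its end $X^{(1)}=0$. The adversary may stop at any moment by playing zero increments from then on. There are three cases.

- If $Z^{(2)}\ge\mu/2$ at the start, stop there. The learner is behind all experts on the secondary loss.
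- If $Z^{(1)}\ge\mu/2$ at the end, stop there. The learner is behind all experts on the primary loss.
- Otherwise $Z^{(1)}$ starts above $\mu$ and ends below $\mu/2$. Stop as soon as $Z^{(1)}\le\mu$. One round changes it by at most $1/(4\sigma)\le\mu/2$, so $Z^{(1)}\ge\mu/2$. By (3), $Z^{(2)}\ge\mu$. The learner is behind $K-1$ experts on both losses.

In each case the margin is at least $\sigma\mu/2\ge T/(2000K)$. ∎

## 4 Results for general benchmarks

We now allow arbitrary $\phi_1,\phi_2$. We first bound the advantage of adaptive learners over fixed mixtures, and then show that the bound is attained.

### 4.1 Lower bound

**Theorem 3.** *Let $q=1+\lceil\log_2\ln(2K)\rceil$. For every pair of benchmarks with $\beta>0$ and every $T\ge2\log_2(K/\beta)+10$,*
$$V_T\ge\frac{\beta T}{8000\,q^{3/2}} .$$
*Consequently, for any pair of benchmarks, $V_T=o(T)$ if and only if some $p\in\Delta_K$ satisfies $p^\top x\le\min(\phi_1(x),\phi_2(x))$ for all $x$.*

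*Proof.* Let $A_j=\{x-\phi_j(x)\mathbf 1:x\in[0,1]^K\}$. This is a compact subset of $[-1,1]^K$ on which $\phi_j$ vanishes. We have $\beta=\min_p\max_{u\in A_1\cup A_2}p^\top u$. By the minimax theorem, some convex combination of points of $A_1\cup A_2$ is at least $\beta\mathbf 1$. By Carathéodory's theorem, $K+1$ points suffice.

Let $D=\lceil\log_2(2(K+1)/\beta)\rceil$. Round the weights up or down to multiples of $2^{-D}$, preserving their sum. This gives a list of $2^D$ points of $A_1\cup A_2$ whose average is at least $\frac\beta2\mathbf 1$. Put $n=q-1$, so that $1\le n\le D$ and $2^n\ge\ln(2K)$. We build a price tree in two parts.

*Upper part.* Each node holds a list of $2^s$ points, and its value $W$ is their average. The root holds the whole list. If $s>n$, pair the points as $(u_i,u_i')$ and split each pair between the two children by an independent sign $\epsilon_i$. The children's values are $W\pm w$, where $w=2^{-s}\sum_i\epsilon_i(u_i-u_i')$.

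Each coordinate of $w$ is sub-Gaussian with variance proxy $2^{1-s}$, so $\mathbb E\|w\|\le2\sqrt{\ln(2K)/2^s}$. We can therefore fix a split with $\|w\|\le2\cdot2^{-(s-n)/2}$. Use the step $2^{-(s-n)/4}/50$. The position then has norm at most $100\cdot2^{-(s-n)/4}$. Since $\sum_{i\ge1}2^{-i/4}<5.3$, this part moves the price by less than $1/8$ and contributes at most $530$ to the length.

*Lower part.* Below each node holding $2^n$ points, attach the tree of sign strings of length $q$, with every step equal to $1/(20\sqrt q)$. Call a string *good* if all its partial sums have absolute value less than $\sqrt{2q}$. By Kolmogorov's maximal inequality, at least $2^{q-1}=2^n$ strings are good.

For each point $u$ of the list, give the value $2u$ to a different good string, with a type $j$ such that $u\in A_j$. Give the value $0$ to all other strings. The average over all strings equals the average of the list, as required. Cut each branch at the first prefix whose sum has absolute value at least $\sqrt{2q}$. Such a prefix has no good extension, so it becomes a leaf of value $0$. Leaves of value $0$ may have either type.

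This part moves the price by at most $(\sqrt{2q}+1)/(20\sqrt q)<1/8$. All its values have norm at most $2$. Hence its internal positions have norm at most $40\sqrt q$, and its leaf positions at most $8$.

The whole tree has length at most $538+40q^{3/2}\le250q^{3/2}$ and at most $D+2$ nodes per path. Lemma 1 with $\mu=\beta/2$ gives the bound. The final assertion follows because its condition is equivalent to $\beta=0$. ∎

### 4.2 Upper bound

The factor $q^{3/2}$ comes from $q$ coin flips, each requiring a position of size $\sqrt q$. The next theorem shows that no other adversary avoids this cost, even when the secondary benchmark is the worst expert.

**Theorem 4.** *Let $K=2^N$ with $N\ge3$. There is a benchmark $\phi$ such that, for $\phi_1=\phi$ and $\phi_2\in\{\phi,\max\}$, we have $\beta>0$ and, for all $T$,*
$$V_T\le\frac{320\,\beta T}{\ln^{3/2}(N-1)}+\sqrt T+1 .$$

Together with Theorem 3, this shows that for $K$ a power of two,
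$$\sup_{\phi_1,\phi_2:\ \beta>0}\ \limsup_{T\to\infty}\frac{\beta T}{V_T}=\Theta\big((\log\log K)^{3/2}\big).$$

**Sketch of the proof.** The benchmark lies slightly below the mean near $N$ rays whose directions sum to zero, and above the mean far from them. Every fixed mixture fails on one of the rays. By duality, it suffices to consider an adversary who selects a loss $J$ at random. The posterior probability of $J=1$ then plays the role of the price. To profit, the adversary must steer a martingale from the origin onto one of the rays, and an entropy inequality limits how far out it can arrive. The full proof is in Appendix A.

## 5 Results for randomized learners

A *randomized learner* is a distribution over learners. This includes sampling an expert in each round and being charged its realized losses. Such a learner may meet both benchmarks with positive probability even when $V_T$ is linear.

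**Theorem 5.** *Let $\phi_j$ be the rank-$k_j$ benchmark and let $w=\max(k_1+k_2-K,0)$.*

1. *On every loss sequence, following one uniformly random expert throughout gives $\max_j\mathrm{Reg}^{(j)}\le0$ with probability at least $w/K$.*
2. *For every $\eta>0$ there is $\varepsilon=\varepsilon(K,\eta)>0$ with the following property. For all large $T$, there is a distribution over loss sequences against which every randomized learner satisfies*
$$\mathbb P\Big[\max_j\mathrm{Reg}^{(j)}\le\varepsilon T\Big]\le\frac wK+\eta .$$

For example, take $K$ even and ask for the top half on the primary loss and no worse than the worst on the secondary loss. The optimal success probability is $1/2$.

**Sketch of the proof.** One expert first falls behind on the primary loss and pulls ahead on the secondary loss. With probability $w/K$ it then trades part of that lead for first place on the primary loss. The game continues on the other experts at a much smaller, random scale. A learner who follows the first move is betting on an event of probability $w/K$. A learner who declines faces a smaller game with the same expected value. The calculation is the one behind the folklore fact that choosing when to bet on the next card being red gives no advantage. The full proof is in Appendix B.

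## 6 Discussion

For worst-case guarantees on two losses, lowering the benchmarks never reaches a regime where sublinear regret is possible but requires learning. The goal remains impossible until a fixed mixture meets it. Positive results must therefore use further structure, such as the interval condition of Blum and Shao (2020), an agreed exchange rate between the losses, or curvature.

Theorem 4 establishes sharpness and is not a practical method. Its learner comes from the minimax theorem. Its benchmark is very close to the mean, so the improvement appears only for very large $K$ and $T$. We do not know whether the full $(\log\log K)^{3/2}$ advantage can occur with $\beta$ bounded away from zero, or for benchmarks that are symmetric in the experts.

Two further questions remain open. One is the best possible advantage over fixed mixtures with more than two losses. The other is the optimal success probability for general ordinal goals, since Theorem 5 covers only pairs of ranks.

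## Broader Impact

These results limit what an adaptive decision system can unconditionally promise to two parties with different objectives. They concern worst-case sequences and do not imply that learning is unhelpful on typical data.

## A Proof of Theorem 4

Throughout this appendix, $\theta_0,\dots,\theta_{T+1}$ is a $[0,1]$-valued martingale for a filtration $(\mathcal F_t)$ on a finite probability space, and $\Delta_t=\theta_t-\theta_{t-1}$. For a vector process with $y_0=0$, summation by parts gives
$$\sum_{t=1}^{T+1}y_{t-1}\Delta_t=\sum_{t=1}^T(\theta_{T+1}-\theta_t)(y_t-y_{t-1}).\tag{4}$$
In any norm, this sum is therefore bounded by the total variation of $y$.

For $m\in\mathbb R^N$, let $R(m)=\sum_im_i\ln|m_i|$, with $0\ln0=0$.

**Lemma 2.** *Let $y_t\in\mathbb R^N$ be adapted, with $y_0=0$ and $\sum_{t=1}^T\|y_t-y_{t-1}\|_1\le2$. Then $m=\sum_{t=1}^{T+1}y_{t-1}\Delta_t$ satisfies*
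$$\mathbb E\,R(m)\le9\,(\mathbb E\|m\|_1)^{1/3}.$$

*Proof.* Let $\tau=\mathbb E\|m\|_1$. We may assume $\tau>0$, and we set $\kappa=\tau^{1/3}$. Define $f(z,a)=\frac z2\ln(z^2+a^2)$, with $f(0,0)=0$. Since $f(0,\cdot)=0$ and $\partial_af=za/(z^2+a^2)$ for $z\neq0$, the function $f$ is $\frac12$-Lipschitz in $a$. For $a\ne0$,
$$|\partial_z^2f|=\left|\frac z{z^2+a^2}+\frac{2za^2}{(z^2+a^2)^2}\right|\le\frac{3|z|}{a^2}.\tag{5}$$

Put $y_{T+1}=0$ and
$$m_t=\sum_{s\le t}y_{s-1}\Delta_s,\qquad Q_t=1+\sum_{s\le t}\big(\Delta_s^2+\mathbb E[\Delta_s^2\mid\mathcal F_{s-1}]\big),\qquad a_t=\kappa Q_ty_t .$$
We have $\mathbb EQ_{T+1}\le1+2\operatorname{Var}(\theta_{T+1})\le3/2$ and $Q_t\le3Q_{t-1}$. With $F(m,a)=\sum_if(m_i,a_i)$,
$$R(m)=\sum_{t=1}^{T+1}\big[F(m_t,a_t)-F(m_t,a_{t-1})\big]+\sum_{t=1}^{T+1}\big[F(m_t,a_{t-1})-F(m_{t-1},a_{t-1})\big].$$

The first sum is at most
$$\frac\kappa2\sum_{t=1}^{T+1}\big(Q_t\|y_t-y_{t-1}\|_1+(Q_t-Q_{t-1})\|y_{t-1}\|_1\big)\le\frac\kappa2(4+2)\,Q_{T+1},$$
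so its expectation is at most $9\kappa/2$.

In the second sum, coordinates with $y_{t-1,i}=0$ contribute nothing. Apply Taylor's theorem and (5) to the other coordinates. The linear terms have mean zero. The remainders at time $t$ add up to at most
$$\frac3{2\kappa^2}\big(\|m_{t-1}\|_1+\|m_t\|_1\big)\frac{\Delta_t^2}{Q_{t-1}^2}.$$
Since $\|m_s\|_1\le\mathbb E[\|m\|_1\mid\mathcal F_s]$ for $s=t-1$ and $s=t$, the expectation of this expression is at most
$$\frac3{2\kappa^2}\,\mathbb E\left[\|m\|_1\frac{Q_t-Q_{t-1}}{Q_{t-1}^2}\right].$$
Moreover, $\sum_t(Q_t-Q_{t-1})/Q_{t-1}^2\le3\sum_t(1/Q_{t-1}-1/Q_t)\le3$. Hence $\mathbb ER(m)\le\frac92(\kappa+\tau/\kappa^2)=9\tau^{1/3}$. ∎

Index the experts by $h\in\{-1,1\}^N$ and define $\iota:\mathbb R^N\to\mathbb R^K$ by $(\iota y)_h=h^\top y$. Then $\|\iota y\|=\|y\|_1$, and the coordinates of $\iota y$ sum to zero. Let
$$u_i=e_i-\tfrac1N\mathbf 1\in\mathbb R^N,\qquad\mathcal C=\{\lambda\,\iota u_i:\lambda\ge0,\ i\in[N]\},\qquad\rho=\frac{80}{\ln^{3/2}(N-1)} .$$
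Distances to $\mathcal C$ are taken in the maximum norm.

**Lemma 3.** *There is $\Lambda>0$, depending only on $N$, with the following property. Let $Y_t\in\mathbb R^K$ be adapted, with $Y_0=0$ and $\sum_{t=1}^T\|Y_t-Y_{t-1}\|\le1$. Then $S=\sum_{t=1}^{T+1}Y_{t-1}\Delta_t$ satisfies*
$$\mathbb E\|S\|\le\rho+\Lambda\,\mathbb E\operatorname{dist}(S,\mathcal C).$$

*Proof.* Let $\delta=\mathbb E\operatorname{dist}(S,\mathcal C)$. By (4), $\operatorname{dist}(S,\mathcal C)\le\|S\|\le1$. It suffices to find $\delta_0>0$, depending only on $N$, such that $\delta\le\delta_0$ implies $\mathbb E\|S\|\le\rho$. We can then take $\Lambda=1/\delta_0$.

We first move the process into the range of $\iota$ while keeping its variation bounded. Let $P$ be the orthogonal projection onto that range, and let $d_t=\|Y_t-PY_t\|$. Set $U_0=0$ and
$$U_t=\begin{cases}U_{t-1}&\text{if }\|Y_t-U_{t-1}\|\le3d_t,\\ PY_t&\text{otherwise.}\end{cases}$$
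In both cases $\|Y_t-U_t\|\le3d_t$ and
$$\|U_t-U_{t-1}\|\le2\big(\|Y_t-U_{t-1}\|-\|Y_t-U_t\|\big).$$
In the second case this uses $e+d_t\le2(e-d_t)$ for $e=\|Y_t-U_{t-1}\|>3d_t$. Now use $\|Y_t-U_{t-1}\|\le\|Y_{t-1}-U_{t-1}\|+\|Y_t-Y_{t-1}\|$ and telescope to obtain $\sum_t\|U_t-U_{t-1}\|\le2$. Thus $U_t=\iota y_t$ for a process $y$ to which Lemma 2 applies. Let $m$ be as in that lemma and let $\tau=\mathbb E\|m\|_1$.

Using orthogonality of martingale increments twice,
$$\mathbb E\|S-\iota m\|_2^2=\sum_t\mathbb E\big[\|Y_{t-1}-U_{t-1}\|_2^2\Delta_t^2\big]\le9K\sum_t\mathbb E\big[\|Y_{t-1}-PY_{t-1}\|_2^2\Delta_t^2\big]=9K\,\mathbb E\|S-PS\|_2^2 .$$
Since $\mathcal C$ lies in the range of $P$, the right-hand side is at most $9K^2\delta$. Therefore
$$\mathbb E\|S\|\le\tau+3K\sqrt\delta,\qquad\mathbb E\operatorname{dist}(\iota m,\mathcal C)\le\delta+3K\sqrt\delta .\tag{6}$$

For $\lambda\ge0$, direct calculation gives
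$$R(\lambda u_i)=\lambda\big(1-\tfrac1N\big)\ln(N-1)=\tfrac12\|\lambda u_i\|_1\ln(N-1).$$
So the continuous function $H(z)=\frac12\|z\|_1\ln(N-1)-R(z)$ vanishes whenever $\iota z\in\mathcal C$. By compactness, for each $\eta>0$ there is $C_\eta$ such that $H(z)\le\eta+C_\eta\operatorname{dist}(\iota z,\mathcal C)$ on the ball $\|z\|_1\le2$. By (4), $m$ lies in this ball. Then (6) gives $\mathbb EH(m)\le\omega(\delta)$, where $\omega$ depends only on $N$ and $\omega(\delta)\to0$ as $\delta\to0$.

Lemma 2 now yields
$$\tfrac12\tau\ln(N-1)\le9\tau^{1/3}+\omega(\delta).$$
Hence $\tau\le(18/\ln(N-1))^{3/2}+o(1)$ as $\delta\to0$, uniformly over $T$ and the processes. Since $18^{3/2}<80$, the first inequality in (6) provides the required $\delta_0$. ∎

*Proof of Theorem 4.* Write $\bar x$ for the mean of the coordinates of $x$, and let $x^\circ=x-\bar x\mathbf 1$. Define
$$\psi(x)=\|x^\circ\|-\Lambda\operatorname{dist}(x^\circ,\mathcal C),\qquad\varepsilon=\frac1{2K(1+\Lambda)},\qquad\phi(x)=\bar x-\varepsilon\psi(x).$$
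The function $\varepsilon\psi$ is positively homogeneous, unchanged by adding multiples of $\mathbf 1$, and $(1/K)$-Lipschitz. Raising one coordinate by $c$ raises $\bar x$ by $c/K$, so $\phi$ is nondecreasing. Thus $\phi$ is a benchmark.

*Fixed mixtures.* Since $\sum_iu_i=0$, every $p$ has $p^\top\iota u_i\ge0$ for some $i$. The point $x=\frac12\mathbf 1+\iota u_i/(2\|u_i\|_1)$ lies in $[0,1]^K$ and has $\psi(x)=\frac12$. Hence $p^\top x-\phi(x)\ge\varepsilon/2$, and so $\beta\ge\varepsilon/2$.

*Reduction to a known distribution.* Since $\phi\le\max$, it suffices to bound $V_T$ when $\phi_1=\phi_2=\phi$. Round all losses down to multiples of $1/T$, at a cost of at most $1$ in regret. There are now finitely many loss sequences. A learner is a point in a finite product of simplices, and each regret is an affine function of that point. By the minimax theorem, it suffices to fix a joint distribution of the loss sequence and an index $J\in\{1,2\}$, and to find a learner with
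$$\mathbb E\,\mathrm{Reg}^{(J)}\le2\varepsilon\rho T+\sqrt T .\tag{7}$$
Indeed, $2\varepsilon\rho\le320\beta/\ln^{3/2}(N-1)$.

*The learner.* For $t\le T$, let $\mathcal F_t$ be generated by the first $t$ rounds, and let $\mathcal F_{T+1}$ also reveal $J$. Put
$$\theta_t=\mathbb P[J=1\mid\mathcal F_t],\qquad g_t=\big(\theta_t\ell^{(1)}_t+(1-\theta_t)\ell^{(2)}_t\big)^\circ,\qquad\hat g_t=\mathbb E[g_t\mid\mathcal F_{t-1}].$$
Note that $\hat g_t=\mathbb E[(\ell_t^{(J)})^\circ\mid\mathcal F_{t-1}]$. In round $t$ the learner follows an expert minimizing $\hat g_{t,h}$. The coordinates of $\hat g_t$ sum to zero, so this minimum is at most $-\|\hat g_t\|/K$. Consequently,
$$\mathbb E\,\mathrm{Reg}^{(J)}\le-\frac1K\sum_t\mathbb E\|\hat g_t\|+\varepsilon\,\mathbb E\,\psi(L^{(J)}).\tag{8}$$

Let $Y_t=\frac1{2T}\sum_{s\le t}(\ell^{(1)}_s-\ell^{(2)}_s)^\circ$. This process satisfies the hypotheses of Lemma 3, and the corresponding $S$ has $S^\circ=S$. Hence $\mathbb E\psi(S)\le\rho$. By (4),
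$$(L^{(J)})^\circ=2TS+\sum_t\hat g_t+\sum_t(g_t-\hat g_t).$$
The last sum is a martingale whose increments have variance at most $1$ in each coordinate, so its expected norm is at most $\sqrt{KT}$. The Lipschitz bound on $\varepsilon\psi$ gives
$$\varepsilon\,\mathbb E\,\psi(L^{(J)})\le2\varepsilon\rho T+\frac1K\sum_t\mathbb E\|\hat g_t\|+\sqrt{T/K}.$$
Substituting into (8) proves (7). ∎

## B Proof of Theorem 5

At least $k_j$ experts meet benchmark $j$, so at least $w$ meet both. This proves the first part.

For the second part we use a simplified game. A *script* is a finite sequence of moves, each of which assigns a pair of real losses to every expert. The learner sees the current move, but no later one, and answers with a mixture. Regrets are defined from the totals as before.

**Claim.** *For all $K\ge1$, $k_1,k_2\in[K]$ and $\eta>0$, there are $\varepsilon>0$ and a finitely supported distribution over scripts such that every deterministic learner has both regrets at most $\varepsilon$ with probability at most $w/K+\eta$.*

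The claim implies the theorem. Rescale the scripts and $\varepsilon$ so that all entries lie in $[-\frac12,\frac12]$, and let $d\ge1$ bound the number of moves. Play each move, shifted by $\frac12$, for $\lfloor T/d\rfloor$ rounds, and pad with constant losses. Once the learner's coins are fixed, its average mixture in a block depends only on the moves so far. It is therefore a learner for the simplified game, with regrets multiplied by $\lfloor T/d\rfloor$.

*Proof of the claim.* We use induction on $K$. If $k_1=k_2=K$, there is nothing to prove; this covers $K=1$. If $w=0$, use one move that gives $(1,-1)$ to $k_2$ experts and $(0,0)$ to the others. The benchmarks are $0$ and $-1$, so the two regrets sum to $1$ and $\varepsilon=1/3$ works.

Otherwise, by symmetry, assume $k_1<K$ and $w\ge1$. Then $k_2\ge2$. Apply the induction hypothesis with $K-1$ experts and error $\eta/2$ to obtain two distributions:

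- $\mathcal D_0$ for ranks $(k_1,k_2-1)$, with success probability at most $\frac w{K-1}+\frac\eta2$;
- $\mathcal D_1$ for ranks $(k_1-1,k_2-1)$, with success probability at most $\frac{w-1}{K-1}+\frac\eta2$.

If $k_1=1$, let $\mathcal D_1$ be the empty script instead. Rescale so that the norms of the moves in each script sum to at most $1$, and let $\varepsilon'\le1$ be a common tolerance. Put
$$\gamma=\varepsilon'/40,\qquad M=\lceil4/\eta\rceil,\qquad\varepsilon=\varepsilon'\gamma^M/4 .$$
The new script has three stages.

1. Expert $K$ receives $(1,-1)$ and the others receive zero. Let $\alpha_1$ be the learner's weight on expert $K$.
2. With probability $w/K$, expert $K$ is *promoted*: it receives $(-2,\frac12)$ and the others receive zero. Let $\alpha_2$ be the weight the learner puts on it in that event.
3. Draw $s$ uniformly from $\{\gamma,\gamma^2,\dots,\gamma^M\}$. On the other experts, play a script multiplied by $s$, drawn from $\mathcal D_1$ after a promotion and from $\mathcal D_0$ otherwise. Expert $K$ copies expert $1$ during this stage.

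The numbers $\alpha_1,\alpha_2$ are constants that do not depend on $s$. Call a weight *small* if it is at most $\varepsilon's/4$, and *large* if it exceeds $10s$. Each weight is neither for at most one value of $s$. We discard these values, which have probability at most $2/M\le\eta/2$, and condition on any other $s$. Note that $\varepsilon\le\varepsilon's/4$, and that stage 3 changes every total by at most $s\le1/40$.

*Suppose $\alpha_1$ is large.* Without promotion, the learner's primary loss exceeds $9s$. The primary benchmark is at most $s$ because $k_1<K$. So success requires promotion and has probability at most $w/K$.

*Suppose $\alpha_1$ is small.* Let $\mathbf r$ be the pair of regrets in the unscaled game of stage 3, counting weight on expert $K$ as weight on expert $1$.

Without promotion, expert $K$ finishes last on the primary loss and first on the secondary loss. The overall regrets are $(\alpha_1,-\alpha_1)+s\mathbf r$. Success implies $\mathbf r\le(\varepsilon',\varepsilon')$, which has probability at most $\frac w{K-1}+\frac\eta2$.

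With promotion, expert $K$ finishes first on both losses. There are three cases.

- If $\alpha_2$ is large, the secondary regret is at least $-\alpha_1+\alpha_2/2-2s>\varepsilon$, and the learner fails.
- If $\alpha_2$ is small and $k_1=1$, the primary regret is $1+\alpha_1-2\alpha_2>\varepsilon$, and the learner fails.
- If $\alpha_2$ is small and $k_1\ge2$, the overall regrets are $(\alpha_1-2\alpha_2,\,-\alpha_1+\alpha_2/2)+s\mathbf r$. Success again implies $\mathbf r\le(\varepsilon',\varepsilon')$.

In all three cases, success given promotion has probability at most $\frac{w-1}{K-1}+\frac\eta2$. So for small $\alpha_1$ the success probability is at most
$$\Big(1-\frac wK\Big)\frac w{K-1}+\frac wK\cdot\frac{w-1}{K-1}+\frac\eta2=\frac wK+\frac\eta2 .$$
Adding back the discarded values of $s$ completes the induction. ∎
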